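\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\rr}{\mathbb R}
\newcommand{\calL}{\mathcal L}
\newcommand{\calB}{\mathcal B}
\newcommand{\tG}{\tilde G}
\newcommand{\tPhi}{\tilde\Phi}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short, Corrected Convergence Proof for Regularized Gauss-Newton on Overparameterized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Gauss-Newton (GGN) method can be combined with a self-concordant regularizer, which then determines its learning rate. Adeoye, Petersen and Bemporad stated a two-part theorem for this method on two-layer networks: an iteration bound for reaching a target, and a one-step bound on the objective. We prove the second part at full strength in a few lines. The first part cannot be proved as stated, because it is false. We give an exactly solvable example that satisfies its hypotheses at every iteration while the network outputs never move. After replacing its two side conditions by a single different one, we obtain the same conclusion, with the same number of iterations, from the triangle inequality. For the squared loss, we verify the new condition for weak regularization in the original linearized model, and for wide finite networks regularized towards their initialization.
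\end{abstract}

\section{Introduction}
Second-order methods spend more on each iteration than gradient descent in the hope of needing far fewer iterations. For neural networks (NNs), a standard compromise is the generalized Gauss-Newton (GGN) method \cite{schraudolph}, which keeps the curvature of the loss and discards that of the network.

Overparameterization makes this method tractable, since a wide NN is nearly linear close to its initialization \cite{jacot,du}. Zhang, Martens and Grosse \cite{zhang} and Cai et al.\ \cite{cai} deduced fast convergence of Gauss-Newton iterations from the full rank and stability of the Jacobian. Later work covers the mean-field scaling \cite{arbel}, Levenberg-Marquardt damping \cite{cayci} and the regularized Newton method \cite{riedl}. Damping changes the linear system solved at each step. An explicit penalty also changes the point to which the method converges.

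Adeoye, Petersen and Bemporad \cite{apb} study an explicit generalized self-concordant (GSC) penalty, using the GGN-SCORE iteration of \cite{score}. Their Theorem~1 has two parts. Part P.1 says that the outputs reach a target in logarithmically many steps, and part P.2 bounds the change of the objective in one step. Their argument uses a block positivity lemma, a matrix congruence, a trace inequality and two-sided Taylor bounds for GSC functions. We know of no other proof and of no earlier correction. All our references to \cite{apb} are to the arXiv text of April 2024.

In this paper, we give a short proof of a corrected form of that theorem, using none of those tools. Part P.2 is proved with its hypotheses and constants unchanged. \emph{We do not prove P.1 under its original hypotheses: Proposition~\ref{prop:counter} shows that it is false under them.} We keep its conclusion and iteration count and change its side conditions. The idea is to view GGN as a damped inexact Newton method for the residual. This type of argument is classical \cite{dembo,eisenstat}, and its closest precedent for NNs is \cite[Theorem~1]{zhang}, which gives the corresponding rate without a penalty. What we add is the treatment of the penalty's bias and of the adaptive learning rate, together with the counterexample.

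\subsection{Notation}
We mostly keep the notation of \cite{apb}. The Euclidean and spectral norms are written $\norm{\cdot}$, and the Frobenius norm $\norm{\cdot}_F$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. The local norm of a convex function $g$ is $\norm{a}_\theta\triangleq\langle\nabla^2g(\theta)a,a\rangle^{1/2}$. The last standard basis vector of $\rr^p$ is $w$. A subscript $t$ means evaluation at the iterate $\theta_t$.

\section{GGN for Two-Layer Neural Networks}
Given data $(x_j,y_j)\in\rr^{n_0}\times\rr$, $1\le j\le m$, and a scaling $\kappa>0$, consider the network
\[
\Phi(x;\theta)\triangleq\kappa\sum_{i=1}^n v_i\varrho(u_ix),\qquad \theta=(u,v)\in\rr^p,
\]
whose last parameter is $v_n$. Let $\Phi(\theta)\in\rr^m$ collect its outputs on the data. The objective is
\[
\calL(\theta)\triangleq\hat R_s(\Phi(\theta))+g(\theta),\qquad
\hat R_s(\Phi(\theta))\triangleq\frac1m\sum_{j=1}^m\ell(\Phi(x_j;\theta),y_j).
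\]
Let $J$ be the Jacobian of $\Phi(\theta)$, and put $e\triangleq\nabla\hat R_s(\Phi(\theta))$, $Q\triangleq\nabla^2\hat R_s(\Phi(\theta))$, $H\triangleq\nabla^2g(\theta)$ and
\[
\hat J\triangleq\begin{bmatrix}J\\ \nabla g(\theta)^\top\end{bmatrix},\qquad
\hat e\triangleq\begin{bmatrix}e\\1\end{bmatrix},\qquad
\hat Q\triangleq\begin{bmatrix}Q&0\\0&0\end{bmatrix}.
\]
We use the standing assumptions of \cite{apb}. Here $\calB$ is the ball or ellipsoid around the given initialization $\theta_0$ on which the local bounds are imposed.
\begin{itemize}
\item[\textbf{A.1}] $\varrho$ is twice differentiable, and $\varrho$ and $\varrho'$ are $L_\varrho$-Lipschitz.
\item[\textbf{G.1}] $g$ is $(M_g,\nu)$-GSC for some $M_g\ge0$ \cite{sun}. That is, $g$ is convex and $\mathcal C^3$, and
\[
|\langle\nabla^3g(\theta)[b]a,a\rangle|\le M_g\norm a_\theta^2\norm b_\theta^{\nu-2}\norm b^{3-\nu}\qquad(a,b\in\rr^p).
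\]
\item[\textbf{R.1}] $\hat R_s$ is $\mathcal C^2$ and $\gamma_R$-strongly convex. On $\calB$, the maps $\Phi$ and $g$ have Lipschitz constants $B_\Phi$ and $B_g$, and for some $d_g>0$ and $d_q\ge0$,
\[
\norm e\le B_R,\quad \norm Q\le D_R,\quad \norm{\hat e}\le\beta,\quad
d_gI\preceq H\preceq D_gI,\quad \hat Q\succeq d_qI.
\]
\end{itemize}
The best-interpolating target enters only through its values $\Phi^*\in\rr^m$ on the data, which minimize $\hat R_s$. For the squared loss, $\Phi^*=y$.

\subsection{Regularized GGN and Its Output Dynamics}
Let $A_t\triangleq\hat J_t^\top\hat Q_t\hat J_t+H_t=J_t^\top Q_tJ_t+H_t$ and $\eta_t\triangleq\norm{H_t^{-1/2}\nabla g(\theta_t)}$. With $0<\bar\alpha_t\le1$, the method is
\begin{equation}\label{eq:ggn}
\theta_{t+1}=\theta_t-\alpha_th_t,\qquad h_t\triangleq A_t^{-1}\hat J_t^\top\hat e_t,\qquad
\alpha_t\triangleq\frac{\bar\alpha_t}{1+M_g\eta_t}.
\end{equation}
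With $\phi_t\triangleq\langle w,h_t\rangle$, the augmented kernel of \cite{apb} is\footnote{In \cite{apb}, $A_t^{-1}\hat J_t^\top$ is written in the equal form $H_t^{-1}\hat J_t^\top(I+\hat Q_t\hat J_tH_t^{-1}\hat J_t^\top)^{-1}$. The number $\phi_{-1}$ is not specified there; we allow any nonzero value.}
\[
\tG_t\triangleq\begin{bmatrix}J_t\\ w^\top/\phi_{t-1}\end{bmatrix}A_t^{-1}\hat J_t^\top
=\begin{bmatrix}\tG_{11}&\tG_{12}\\ \tG_{21}&\tG_{22}\end{bmatrix},\qquad
\tG_{11}=J_tA_t^{-1}J_t^\top,\quad \tG_{12}=J_tA_t^{-1}\nabla g(\theta_t).
\]
The blocks depend on $t$. Our positive results use only the upper two, so they do not need $\phi_{t-1}\ne0$.

Let $z_t\triangleq\Phi_t-\Phi^*$ be the residual. The augmented outputs $\tPhi_t\triangleq(\Phi_t,1)$ and $\tPhi^*\triangleq(\Phi^*,0)$ satisfy
\[
\norm{\tPhi_t-\tPhi^*}^2=\norm{z_t}^2+1.
\]
Since $\nabla\hat R_s(\Phi^*)=0$, we have $e_t=\bar Q_tz_t$ with $\bar Q_t\triangleq\int_0^1\nabla^2\hat R_s(\Phi^*+sz_t)\,ds$. Multiplying \eqref{eq:ggn} by $J_t$ therefore gives the identity
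\begin{equation}\label{eq:dyn}
z_{t+1}=z_t-\alpha_t\big(\tG_{11}\bar Q_tz_t+\tG_{12}\big)+E_t,\qquad
E_t\triangleq\Phi_{t+1}-\Phi_t-J_t(\theta_{t+1}-\theta_t).
\end{equation}
The argument for P.1 in \cite{apb} takes $\bar Q_t=I$ and works in the \emph{linearized model}, in which the outputs follow \eqref{eq:dyn} with $E_t=0$. Our argument uses only the recursion, so it covers both that model and the actual network.

\section{Theoretical Result}
Fix $\bar\alpha_t\equiv\bar\alpha\in(0,1)$ and $\epsilon\in(0,1)$. With the iteration count rounded up to an integer, the conclusion of P.1 in \cite[Theorem~1]{apb} is
\begin{equation}\label{eq:goal}
\norm{\tPhi_T-\tPhi^*}^2\le\epsilon+1\qquad\text{for}\qquad
T\triangleq\Big\lceil\frac1{\bar\alpha}\log\frac{\norm{\tPhi_0-\tPhi^*}^2}{\epsilon}\Big\rceil .
\end{equation}
It is claimed for iterates in the neighbourhood of $\theta_0$, provided that, for $t\le T$,
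\begin{equation}\label{eq:old}
1+M_g\eta_t\le\norm{\tG_t}_F,\qquad
|\tG_{22}|\ge|\langle\tG_{21}^\top+\tG_{12},\tilde v\rangle|\quad\text{for some $\tilde v$ depending on $t$.}
\end{equation}
Section~\ref{ss:counter} shows that \eqref{eq:old} does not imply \eqref{eq:goal}. In the following theorem, \eqref{eq:new} takes the place of \eqref{eq:old}, and P.2 is unchanged. The proof is in Appendix~\ref{app:main} and needs no lemma.

\begin{theorem}\label{thm:main}
Assume A.1, G.1 and R.1. While its iterates lie in $\calB$, the method \eqref{eq:ggn} has the following properties.
\begin{itemize}
\item[\textbf{P.1$'$}] Fix $\bar\alpha_t\equiv\bar\alpha\in(0,1)$ and $\epsilon\in(0,1)$. Then \eqref{eq:goal} holds if, for all $t<T$,
\begin{equation}\label{eq:new}
\norm{I-\tG_{11}\bar Q_t}+\frac{\norm{\tG_{12}}+\norm{E_t}/\alpha_t}{\sqrt\epsilon}\le\frac{1-M_g\eta_t}{2}.
\end{equation}
\item[\textbf{P.2}] At every step,
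\[
\calL(\theta_{t+1})\le\calL(\theta_t)+\xi L_{D_t}
\le\calL(\theta_t)-\big[\vartheta L_{D_t}^2(1+D_g\varpi_t)-\xi L_{D_t}\big].
\]
Here $\hat\beta_1\triangleq\norm{\hat J_t}$, $\hat\beta_m$ is the least singular value of $\hat J_t$ (or of $J_t$),
\[
L_{D_t}\triangleq\frac{\alpha_t\beta\hat\beta_1D_g}{d_g(D_g+d_q\hat\beta_m^2)},\qquad
\xi\triangleq B_RB_\Phi+B_g,\qquad \vartheta\triangleq B_\Phi^2(\gamma_R-D_R),
\]
and $\varpi_t$ is any nonnegative number.
\end{itemize}
\end{theorem}

\begin{remark}
In \cite{apb}, $\varpi_t=\omega_\nu(d_\nu)-\omega_\nu(-d_\nu)$ for an increasing function $\omega_\nu$ and a scaled step length $d_\nu\in[0,1)$. This number is nonnegative, so the original P.2 is included. The proof shows that $\vartheta\le0$. Thus P.2 limits how much the objective can increase in a step, and does not assert descent.
\end{remark}

The three terms on the left of \eqref{eq:new} measure how far the preconditioner is from Newton's, the bias caused by the penalty, and the nonlinearity of the network. In the setting of the original argument, a nonsingular kernel and weak regularization are enough to ensure \eqref{eq:new}.

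\begin{corollary}\label{cor:weak}
Consider the linearized model with $\hat R_s(\Phi)=\frac q2\norm{\Phi-\Phi^*}^2$, $q>0$, and suppose that $JJ^\top\succeq\sigma^2I$ on $\calB$ for some $\sigma>0$. Let $g=\tau\bar g$ and $M_g=\tau^{1-\nu/2}M_{\bar g}$, where $\bar g$ is a fixed regularizer satisfying G.1 and R.1 with $\nu<3$. For every $\epsilon\in(0,1)$ there is $\tau_0>0$ such that, if $0<\tau\le\tau_0$, every run that stays in $\calB$ satisfies \eqref{eq:goal}.
\end{corollary}

\section{Examples}
We first show that P.1 has to be changed. We then give a setting in which all hypotheses of P.1$'$, including that the iterates stay in $\calB$, can be checked before training. The proofs are in Appendix~\ref{app:examples}.

\subsection{A counterexample to the original statement}\label{ss:counter}
Read literally, the second condition in \eqref{eq:old} is met by $\tilde v=0$. The proof in \cite[Appendix~B]{apb} invokes it once for all $\tilde v$ and once for $\tilde v=z_t$. At the latter point it also assumes that
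\begin{equation}\label{eq:extra}
\langle z_t,\tG_{11}z_t\rangle\ge\alpha_t\norm{\tG_t}_F^2\,(1+\norm{z_t}^2).
\end{equation}
The statement fails under each of these readings of $\tilde v$.

\begin{proposition}\label{prop:counter}
Let $n\ge3$, $\kappa>0$, $\bar\alpha\in(0,1)$ and $\phi_{-1}\ne0$. There are a squared-loss problem with a realizable target and an initialization with the following properties. Conditions A.1, G.1 and R.1 hold on every ball, and for all $t\ge0$,
\[
\norm{\theta_t-\theta_0}\le|\phi_{-1}|,\qquad E_t=0,\qquad 1+M_g\eta_t\le\norm{\tG_t}_F,\qquad \tG_{22}>0,\qquad \norm{z_t}=2.
\]
In particular, \eqref{eq:goal} fails for every $\epsilon\in(0,1)$, and no other choice of $T$ helps. In addition, either of the following can be arranged for all $t$:
\begin{itemize}
\item[(i)] the second inequality in \eqref{eq:old} holds for every $\tilde v$;
\item[(ii)] it holds for $\tilde v=z_t$, the kernel $J_tJ_t^\top$ is constant and positive definite, and \eqref{eq:extra} holds if $\bar\alpha\le1/8$.
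\end{itemize}
\end{proposition}

\paragraph{Where the original argument fails.}
It uses the recursion $\tPhi_{t+1}=\tPhi_t-\alpha_t\tG_t\hat e_t$, and it also keeps the last entry of every $\tPhi_t$ equal to $1$. But the last entry of $\tG_t\hat e_t$ is $\phi_t/\phi_{t-1}$. The two requirements together force $\phi_t=0$, and then $\tG_{t+1}$ is undefined. In our example $\tG_t\hat e_t=(0,0,1-\bar\alpha)$, so all of the apparent progress is in the added coordinate. Letting that entry of $\tPhi_t$ vary does not rescue \eqref{eq:goal}, since $\norm{z_T}^2=4$ already exceeds $\epsilon+1$.

\paragraph{The bias is not due to a special initialization.}
Take ordinary weight decay, $g=\frac\tau2\norm\theta^2$ with $M_g=0$, and any $\Phi^*\ne0$. Then no bounded run of the actual network satisfies \eqref{eq:goal} for all $\epsilon$. Indeed, such a run would have $z_t\to0$, hence $e_t\to0$, and $\tau I\preceq A_t\preceq CI$ for some $C$. By \eqref{eq:ggn},
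\[
\norm{\theta_{t+1}}=\norm{(I-\bar\alpha\tau A_t^{-1})\theta_t-\bar\alpha A_t^{-1}J_t^\top e_t}
\le(1-\bar\alpha\tau/C)\norm{\theta_t}+o(1).
\]
Thus $\theta_t\to0$ and $\Phi_t\to0\ne\Phi^*$, a contradiction. This is why \eqref{eq:new} ties the size of the bias to $\epsilon$.

\subsection{Wide networks without linearization}
We use the distance-to-initialization penalty studied by Hu, Li and Yu \cite{hu}. The iterates are confined by an induction of the kind used in \cite{du,zhang}.

\begin{proposition}\label{prop:wide}
Let $\hat R_s(\Phi)=\frac12\norm{\Phi-\Phi^*}^2$ and $g(\theta)=\frac\tau2\norm{\theta-\theta_0}^2$, with $\tau>0$ and $M_g=0$. Suppose that $J_0J_0^\top\succeq4\sigma^2I$ for some $\sigma>0$. With $\bar\alpha,\epsilon,T$ as in \eqref{eq:goal}, put $Z\triangleq\norm{\tPhi_0-\tPhi^*}$, and let $\calB$ be the closed ball of radius $r\triangleq TZ/\sigma$ around $\theta_0$. If $J$ is $L_J$-Lipschitz on $\calB$ and
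\begin{equation}\label{eq:wide}
4\tau r/\sigma+L_Jr^2\le\sqrt\epsilon,
\end{equation}
then $\theta_0,\dots,\theta_T\in\calB$, and the actual network outputs satisfy \eqref{eq:goal}. If all $\norm{x_j}\le1$ and the initial output weights satisfy $|v_i|\le V$, one may take $L_J=\kappa\sqrt m\,L_\varrho(1+V+r)$.
\end{proposition}

For example, let $\kappa=1/\sqrt n$, and suppose that $Z$ and $1/\sigma$ stay bounded and $V=o(\sqrt n)$ as $n$ grows. Then \eqref{eq:wide} holds for all large $n$, with a $\tau>0$ that does not depend on $n$.

\section{Conclusion}
The objective bound of \cite{apb} follows from a bound on the step and Lipschitz continuity. The iteration bound is false under its original side conditions. Under a condition that also controls the bias of the penalty, it follows from a one-step contraction of the residual. Our condition is sufficient, and we do not claim that it is necessary. Verifying it for the actual network when the penalty is not centred at the initialization is not addressed here.

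\appendix

\section{Preliminary results}
The following standard ridge-regression estimate is used only to verify \eqref{eq:new} in Corollary~\ref{cor:weak} and Proposition~\ref{prop:wide}.

\begin{lemma}\label{lem:blocks}
Let $q,\sigma>0$. If $Q_t=qI$, $J_tJ_t^\top\succeq\sigma^2I$ and $0\prec H_t\preceq D_gI$, then
\[
\norm{I-q\tG_{11}}\le\frac{D_g}{q\sigma^2},\qquad \norm{\tG_{12}}\le\frac{\sqrt{D_g}\,\eta_t}{q\sigma}.
\]
\end{lemma}
\begin{proof}
Put $B\triangleq\sqrt q\,J_tH_t^{-1/2}$, so that $A_t=H_t^{1/2}(I+B^\top B)H_t^{1/2}$. Then
\[
q\tG_{11}=B(I+B^\top B)^{-1}B^\top,\qquad
\sqrt q\,\tG_{12}=B(I+B^\top B)^{-1}H_t^{-1/2}\nabla g(\theta_t).
\]
Each of the $m$ singular values $s$ of $B$ is at least $\sigma\sqrt{q/D_g}$. The corresponding singular values of $I-q\tG_{11}$ and $B(I+B^\top B)^{-1}$ are $1/(1+s^2)\le s^{-2}$ and $s/(1+s^2)\le s^{-1}$.
\end{proof}

\section{Proof of the main result}\label{app:main}

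\begin{proof}[Proof of Theorem~\ref{thm:main}]
For P.1$'$, write \eqref{eq:dyn} as
\[
z_{t+1}=(1-\alpha_t)z_t+\alpha_t\big[(I-\tG_{11}\bar Q_t)z_t-\tG_{12}+E_t/\alpha_t\big].
\]
Let $s_t\triangleq\max\{\norm{z_t},\sqrt\epsilon\}$. By \eqref{eq:new}, the bracket has norm at most $\frac12(1-M_g\eta_t)s_t$. Since $0<\alpha_t<1$ and $\alpha_t(1+M_g\eta_t)=\bar\alpha$,
\begin{equation}\label{eq:step}
\norm{z_{t+1}}\le\Big(1-\alpha_t+\alpha_t\frac{1-M_g\eta_t}2\Big)s_t=\Big(1-\frac{\bar\alpha}2\Big)s_t .
\end{equation}
By induction, $\norm{z_T}^2\le\max\{\exp(-\bar\alpha T)\norm{z_0}^2,\epsilon\}=\epsilon$, which is \eqref{eq:goal}.

For P.2, the last diagonal entry of $\hat Q_t$ is zero, so $d_q=0$. As $A_t\succeq d_gI$,
\[
\norm{\theta_{t+1}-\theta_t}\le\alpha_t\norm{A_t^{-1}}\norm{\hat J_t}\norm{\hat e_t}\le\alpha_t\hat\beta_1\beta/d_g=L_{D_t}.
\]
Convexity of $\hat R_s$ and the bounds in R.1 now give
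\[
\calL(\theta_{t+1})-\calL(\theta_t)\le\langle e_{t+1},\Phi(\theta_{t+1})-\Phi(\theta_t)\rangle+B_gL_{D_t}\le\xi L_{D_t}.
\]
Finally, $\gamma_RI\preceq Q_t\preceq D_RI$ gives $\vartheta\le0$, so $-\vartheta L_{D_t}^2(1+D_g\varpi_t)\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Substitution in G.1 shows that the stated $M_g$ is a GSC constant of $\tau\bar g$. On $\calB$ we have $D_g=\tau D_{\bar g}$ and $\eta_t\le B_{\bar g}\sqrt{\tau/d_{\bar g}}$. By Lemma~\ref{lem:blocks}, the left side of \eqref{eq:new} is $O(\tau/\sqrt\epsilon)$. The right side is $\frac12-O(\tau^{(3-\nu)/2})$. Both estimates are uniform on $\calB$, so P.1$'$ applies for all small $\tau$.
\end{proof}

\section{Additional details on the examples}\label{app:examples}

\subsection{The counterexample}
We start at a stationary point of $\calL$ with nonzero residual, and displace one weight that has no effect on the outputs.

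\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $m=n_0=2$, let $x_1,x_2$ be the standard basis, and let $\Phi^*=y=(2,0)$. Take $\ell(a,b)=(a-b)^2$, so that $\hat R_s(\Phi)=\frac12\norm{\Phi-y}^2$. Take $\varrho=\sin^2$, which satisfies A.1 and $\varrho(0)=\varrho'(0)=0$. A single neuron with $u_1=(\pi/2,0)$ and $v_1=2/\kappa$ realizes the target.

Put $a_1=0$ in case (i), $a_1=(1-\bar\alpha)/4$ in case (ii), and $a_2=\sqrt{1-(1-\bar\alpha)^2}$ in both cases. Choose $\tau>0$ so small that $k_i\triangleq\sqrt{\tau a_i/(1-a_i)}\le\kappa$ for $i=1,2$. Choose $c_i$ with $\kappa\varrho(c_i)=k_i$. Let $\theta^\circ$ have $u_1=(c_1,0)$, $u_2=(0,c_2)$, and all other weights zero.

Consider the line $\theta=\theta^\circ+\zeta w$, on which $v_n=\zeta$ and $u_n=0$. Along it, $\Phi(\theta)=0$. The only entries of $J$ that can be nonzero there are $\partial\Phi(x_i;\theta)/\partial v_i=k_i$ for $i=1,2$. So the Jacobian is a constant matrix $J_\circ$ on this line, with $J_\circ w=0$ and $J_\circ J_\circ^\top=\operatorname{diag}(k_1^2,k_2^2)$. Define
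\[
g(\theta)\triangleq\frac\tau2\norm{\theta-\theta^\circ+J_\circ^\top y/\tau}^2 .
\]
This quadratic satisfies G.1 with $M_g=0$, so $\alpha_t=\bar\alpha$. Condition R.1 holds on every ball by compactness, with $\gamma_R=D_R=1$ and $d_g=D_g=\tau$. On the line,
\[
e=-y,\qquad \nabla g=\tau\zeta w+J_\circ^\top y,\qquad \hat J^\top\hat e=\tau\zeta w,\qquad
Aw=(J_\circ^\top J_\circ+\tau I)w=\tau w.
\]
The GGN direction is therefore $h=\zeta w$. Starting from $\theta_0=\theta^\circ+(1-\bar\alpha)\phi_{-1}w$, we obtain, for all $t\ge0$,
\[
\theta_t=\theta^\circ+\phi_tw,\qquad \phi_t=(1-\bar\alpha)^{t+1}\phi_{-1},\qquad z_t=(-2,0),\qquad E_t=0 .
\]
The same formulas give $\tG_{11}=\operatorname{diag}(k_i^2/(\tau+k_i^2))$, $\tG_{12}=\tG_{11}y$, $\tG_{21}=0$ and $\tG_{22}=\phi_t/\phi_{t-1}$. That is,
\[
\tG_t=\begin{bmatrix}a_1&0&2a_1\\0&a_2&0\\0&0&1-\bar\alpha\end{bmatrix},\qquad
\norm{\tG_t}_F^2=1+5a_1^2\ge1=(1+M_g\eta_t)^2 .
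\]
In case (i), $\tG_{21}^\top+\tG_{12}=0$, so every $\tilde v$ is admissible. In case (ii), $k_1,k_2>0$ and
\[
|\langle\tG_{21}^\top+\tG_{12},z_t\rangle|=4a_1=1-\bar\alpha=\tG_{22}.
\]
If also $\bar\alpha\le1/8$, the left side of \eqref{eq:extra} is $4a_1\ge\frac78$, and its right side is at most $\frac18\cdot\frac{21}{16}\cdot5<\frac78$.
\end{proof}

\subsection{Wide networks}
\begin{proof}[Proof of Proposition~\ref{prop:wide}]
We have $r\sigma=TZ\ge1$, so \eqref{eq:wide} gives $L_Jr\le1/r\le\sigma$. Hence $JJ^\top\succeq\sigma^2I$ on $\calB$. There, $A=J^\top J+\tau I$ satisfies $\norm{A^{-1}J^\top}\le1/\sigma$ and $0\prec\tau A^{-1}\preceq I$.

We show by induction that $\norm{\theta_t-\theta_0}\le tZ/\sigma$ and $\norm{z_t}\le Z$ for $t\le T$. Both bounds hold at $t=0$. Suppose that they hold at some $t<T$. The identities
\begin{align*}
h_t&=\tau A_t^{-1}(\theta_t-\theta_0)+A_t^{-1}J_t^\top z_t,\\
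\theta_{t+1}-\theta_0&=(I-\bar\alpha\tau A_t^{-1})(\theta_t-\theta_0)-\bar\alpha A_t^{-1}J_t^\top z_t
\end{align*}
show that both vectors have norm at most $(t+1)Z/\sigma\le r$. Thus $\theta_{t+1}\in\calB$, and Taylor's formula gives $\norm{E_t}\le\frac12L_J\bar\alpha^2r^2$. Since $\eta_t\le\sqrt\tau\,r$, Lemma~\ref{lem:blocks} gives
\[
\norm{I-\tG_{11}}\le\tau/\sigma^2\le\tau r/\sigma,\qquad \norm{\tG_{12}}\le\tau r/\sigma .
\]
The left side of \eqref{eq:new} is therefore at most $(4\tau r/\sigma+L_Jr^2)/(2\sqrt\epsilon)\le\frac12$. So \eqref{eq:new} holds at time $t$, and \eqref{eq:step} gives $\norm{z_{t+1}}\le Z$. This completes the induction, and P.1$'$ gives \eqref{eq:goal}.

For the last assertion, the Hessian of $\Phi(x;\cdot)$ is block diagonal, with one block
\[
\kappa\begin{bmatrix}v_i\varrho''(u_ix)xx^\top&\varrho'(u_ix)x\\ \varrho'(u_ix)x^\top&0\end{bmatrix}
\]
for each neuron. If $\norm x\le1$, its norm on $\calB$ is at most $\kappa L_\varrho(1+V+r)$. This bounds the Lipschitz constant of each of the $m$ rows of $J$, and the stated $L_J$ follows.
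\end{proof}

\end{document}
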